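# Complete Slices of the Skew Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The skew spectrum of a function on a finite group $G$ has one block of invariants, or slice, for each element of $G$, and its completeness theorem uses all of them. We ask how many slices are needed. For every finite group, one slice and the mean determine a generic function up to translation. These $|G|+1$ numbers cost two Fourier transforms and generate the field of rational invariants. The method also works on coset spaces, where the Fourier matrices are singular. On $\mathbb S_n/\mathbb S_{n-k}$ two slices suffice whenever $k\ge n/2+4$, and no bounded number suffices if $n/2-k\to\infty$. We also prove completeness on a class of homogeneous spaces $X$ with $|G|$ almost as large as $|X|^2$.

## 1. Introduction

A feature map for data with a symmetry should forget the symmetry and nothing else. Kakarala (1992) proved that the bispectrum achieves this for functions on a compact group whose Fourier matrices are all invertible. Kondor (2007) rearranged the same information into the skew spectrum, and Kondor and Borgwardt (2008) used it to construct graph invariants.

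Their construction meets two obstacles. On the symmetric group, the skew spectrum has a parameter $\nu$ with $n!$ values, each requiring its own Fourier transform. On a coset space there are fewer values (seven in the case of graphs), but the Fourier matrices become singular and Kakarala's theorem no longer applies. We call the part of the skew spectrum belonging to one value of $\nu$ a slice. Both obstacles lead to the same question: how many slices does it take to determine a generic function?

Earlier work reduces third order invariants in two ways. The first is to select bispectral coefficients. Mataigne et al. (2024) prove completeness of such selections, with explicit inversion, for commutative, dihedral and octahedral groups (see also Mathe et al., 2026). The second is to take linear combinations. Bendory et al. (2022) show for cyclic groups that $|G|+1$ generic linear measurements of a higher order spectrum suffice, but each measurement involves the whole spectrum.

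The full set of invariants of degree at most three is known to be generically complete on every finite group (Bandeira et al., 2023; Edidin & Katz, 2025), and on particular homogeneous spaces such as the vertices of a polygon (Edidin & Katz, 2024). Bellante et al. (2025) enlarge the skew spectrum by passing to higher orders.

We show that on every finite group a generic $f$ is determined by its mean and the cross-correlation of $f^2$ with $f$ (Theorem 2). Under Kakarala's hypothesis alone, $\mathbb S_n$ requires at least $(n-1)!/36$ slices (Theorem 3). For the spaces $\mathbb S_n/\mathbb S_{n-k}$, of which graphs are the case $k=2$, we locate the transition to boundedly many slices up to an additive constant in $k$ (Theorem 4). Theorem 5 treats more general homogeneous spaces.

All the positive results come from a criterion which reduces generic completeness to two checks on a single subset of the space (Theorem 1). Its first step, that a hyperplane tangent at one point of a generic fiber is tangent at all of them, is familiar from global rigidity (Connelly, 2005) and tensor identifiability (Chiantini & Ottaviani, 2012). What we add is a hyperplane whose points of tangency are exactly the indicator functions.

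## 2. Slices

Throughout, a finite group $G$ acts faithfully and transitively on a set $X$ of $m$ points, and $H$ is the stabilizer of a point $o$. The **translates** of a function $f$ on $X$ are the functions $x\mapsto f(\sigma^{-1}x)$. We write $(x,y)\sim(u,v)$ if some $\sigma\in G$ satisfies $\sigma x=u$ and $\sigma y=v$.

### 2.1. From Fourier Matrices to Correlations

Lift $f\colon X\to\mathbb R$ to $F(\sigma)=f(\sigma o)$, and let $\widehat F_\lambda=\sum_\sigma F(\sigma)\rho_\lambda(\sigma)$, where $\rho_\lambda$ runs over the irreducible unitary representations of $G$. The **skew spectrum** consists of the matrices
$$\widehat q_{\nu,\lambda}=\widehat r_{\nu,\lambda}^{\,\dagger}\,\widehat F_\lambda,\qquad r_\nu(\sigma)=F(\sigma)F(\sigma\nu).$$

**Definition 1** *For $x,y\in X$, the **slice** of $f$ at $(x,y)$ is the function*
$$t_{x,y}(z)=\sum_{\sigma\in G}f(\sigma x)\,f(\sigma y)\,f(\sigma z),\qquad z\in X. \tag{1}$$
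*When $x=y$ we call it the **diagonal slice**.*

Multiplying out gives
$$\widehat q_{\nu,\lambda}=\sum_{\tau\in G}t_{o,\nu o}(\tau o)\,\rho_\lambda(\tau).$$
By Fourier inversion, the matrices $(\widehat q_{\nu,\lambda})_\lambda$ for one $\nu$ therefore carry the same information as $t_{o,\nu o}$. Equivalent pairs give the same slice up to reindexing, so slices correspond to double cosets $H\nu H$. The diagonal slice is the case $\nu=e$.

### 2.2. Generic Completeness

We extend (1) to complex $f$ as a polynomial, without conjugation.

**Definition 2** *A list $\Phi$ of invariant polynomials on $\mathbb C^X$ is **generically complete** if there is a nonzero polynomial $D$ such that, whenever $D(f)\ne0$, every $g\in\mathbb C^X$ with $\Phi(g)=\Phi(f)$ is a translate of $f$.*

Nothing is assumed about $g$. In particular, almost every real function is then determined among all real functions. A list with fewer than $m$ distinct members is never generically complete, even over the reals: near a point where its Jacobian has maximal rank, its fibers are manifolds of positive dimension.

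Let $p_i(f)=\sum_xf(x)^i$. Knowing the mean is the same as knowing $p_1$, and
$$t_{o,o}(o)=|H|\,p_3,\qquad \sum_z t_{o,o}(z)=|H|\,p_1p_2. \tag{2}$$
Since $p_1\neq0$ generically, appending $p_2$ to a list that contains $p_1$ and the diagonal slice does not affect its generic completeness. We do so in the proofs below.

## 3. From Sets to Generic Functions

It is not enough to exhibit one function that is determined by $\Phi$ and at which the Jacobian is injective. Nearby fibers could contain further points, which escape to infinity in the limit. The next theorem rules this out. Write $1_S$ for the indicator function of $S\subseteq X$.

**Theorem 1** *Let $\Phi\colon\mathbb C^X\to\mathbb C^N$ be a list of invariant polynomials of degree at most three whose linear span contains $p_2$ and $p_3$. Suppose that for some $S\subseteq X$:*

1. *the Jacobian of $\Phi$ at $1_S$ is injective;*
2. *every $S'\subseteq X$ with $\Phi(1_{S'})=\Phi(1_S)$ is a translate of $S$.*

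*Then $\Phi$ is generically complete.*

**Proof.** Let $J(f)$ be the $N\times m$ Jacobian, and let $Z$ be the Zariski closure of the image of $\Phi$. It is irreducible, and has dimension $m$ by condition 1. Let $U$ be the set of $f$ such that $J(f)$ is injective and $\Phi(f)$ is a smooth point of $Z$. This set is nonempty and Zariski open.

For $f\in U$, the image of $J(f)$ is the entire tangent space of $Z$ at $\Phi(f)$. If $\Phi(g)=\Phi(f)$, this space also contains the image of $J(g)$. Hence, for $\kappa\in\mathbb C^N$,
$$\kappa^\top J(f)=0\quad\Longrightarrow\quad\kappa^\top J(g)=0. \tag{3}$$

Call $f$ ambiguous if its fiber contains a function that is not a translate of $f$. Suppose that there are ambiguous $f_i\in U$ converging to $1_S$, and let $g_i$ be corresponding non-translates.

Choose $\kappa$ with $\kappa^\top\Phi=2p_3-3p_2$. The coordinates of $\kappa^\top J(g)$ are $6(g(x)^2-g(x))$, so $\kappa^\top J(1_S)=0$. Some $m$ rows of $J(1_S)$ form an invertible matrix. By adjusting the corresponding $m$ coordinates of $\kappa$, we obtain for large $i$ vectors $\kappa_i\to\kappa$ with $\kappa_i^\top J(f_i)=0$.

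By (3), $\kappa_i^\top J(g_i)=0$. The entries of $J$ have degree at most two, so for a constant $C$ and all $x$,
$$|g_i(x)^2-g_i(x)|\le C\,\|\kappa_i-\kappa\|\,\bigl(1+\|g_i\|_\infty^2\bigr). \tag{4}$$
Applying (4) at a point where $|g_i|$ is largest shows that the $g_i$ are bounded. Applying it at every point then shows that a subsequence converges to some $1_{S'}$.

By continuity $\Phi(1_{S'})=\Phi(1_S)$. By condition 2, after translating the $g_i$ we may assume $g_i\to1_S$. But condition 1 makes $\Phi$ injective near $1_S$, so $g_i=f_i$ for large $i$, a contradiction.

Thus the ambiguous functions avoid the intersection of $U$ with some ball around $1_S$, which is a nonempty Euclidean open set. They form a constructible set by Chevalley's theorem, and a Zariski dense constructible set meets every nonempty Euclidean open set. So they lie in a hypersurface. ■

Both conditions become easy to check when $S$ contains a pair that cannot be moved within it. Call $(x,y)\in S\times S$ an **anchor** of $S$ if the identity is the only $\sigma\in G$ with $\sigma x,\sigma y\in S$.

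**Lemma 1** *Let $(x,y)$ be an anchor of $S$. Then condition 2 holds for any list containing $p_1$ and $t_{x,y}$. The derivative of $t_{x,y}(z)$ at $1_S$ in the direction $\xi$ is*
$$\xi(z)+\sum_{\sigma:\ \sigma x,\,\sigma z\in S}\xi(\sigma y)+\sum_{\sigma:\ \sigma y,\,\sigma z\in S}\xi(\sigma x). \tag{5}$$
*It equals $\xi(z)$ if neither $(x,z)$ nor $(y,z)$ is equivalent to a pair in $S\times S$.*

**Proof.** The slice of $1_{S'}$ is the sum of $1_{\sigma^{-1}S'}$ over all $\sigma$ with $\sigma x,\sigma y\in S'$. For $S'=S$ this is $1_S$. If $S'$ has the same size and the same slice as $S$, summing over $X$ shows that there is exactly one such $\sigma$. Then $\sigma^{-1}S'=S$. Formula (5) is the product rule. ■

## 4. Functions on a Group

Let $X=G$, with $G$ acting by left multiplication.

**Theorem 2** *For every finite group $G$, the $|G|+1$ polynomials*
$$\sum_{\sigma\in G}f(\sigma)\qquad\text{and}\qquad\sum_{\sigma\in G}f(\sigma)^2f(\sigma z),\quad z\in G, \tag{6}$$
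*are generically complete. They generate the field of invariant rational functions on $\mathbb C^G$.*

**Proof.** Append $p_2$ and apply Theorem 1 with $S=\{e\}$. The derivative of $t_{e,e}(z)$ is $\xi(z)$ for $z\ne e$ and $3\xi(e)$ for $z=e$, which gives condition 1. A set with $p_1=1$ is a singleton, which gives condition 2.

In characteristic zero, a generically injective dominant map of irreducible varieties is birational. Applying this to the map induced by (6) on $\mathbb C^G/G$ proves the second statement. ■

No theorem covering all finite groups can use fewer polynomials. A generically complete list of length $|G|$ would make the invariant field purely transcendental over $\mathbb C$, and Saltman (1984) constructed finite groups for which it is not.

### 4.1. Invertibility Is Not Enough

Genericity in Theorem 2 cannot be replaced by Kakarala's hypothesis.

**Theorem 3** *Let $n\ge7$ and $\Sigma\subseteq\mathbb S_n$. Suppose that the mean and the slices with $\nu\in\Sigma$ determine, up to translation, every real function on $\mathbb S_n$ whose Fourier matrices are invertible. Then $|\Sigma|\ge(n-1)!/36$.*

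**Proof.** Let $M$ be the largest integer at most $n$ that is coprime to $6$. Then $M\ge7$ and $M\ge n-3$. For an $M$-cycle $\gamma$, let $f$ and $g$ be the indicators of $\{e,\gamma,\gamma^3\}$ and $\{e,\gamma^2,\gamma^3\}$. They are not translates, since their cyclic sequences of gaps are $(1,2,M-3)$ and $(2,1,M-3)$.

The eigenvalues of $\widehat f_\lambda$ have the form $1+\zeta+\zeta^3$ with $|\zeta|=1$. This could vanish only if $\zeta$ and $\zeta^3$ were both primitive cube roots of unity, which is impossible.

The two functions have the same mean and the same diagonal slice. Their other slices vanish unless $\nu=\gamma^a$ with $a\in\{\pm1,\pm2,\pm3\}$, so $\Sigma$ contains one of these six elements. Each map $\gamma\mapsto\gamma^a$ permutes the $M$-cycles. Hence
$$6|\Sigma|\ \ge\ \frac{n!}{M\,(n-M)!}\ \ge\ \frac{(n-1)!}{6}.\qquad ■$$

## 5. Functions on $k$-Tuples

Now let $G=\mathbb S_n$, and let $X=\mathbb S_n/\mathbb S_{n-k}$ be the set of $k$-tuples of distinct symbols. Functions on $X$ describe weighted directed $k$-uniform hypergraphs, or data on top-$k$ rankings. For $k\le n-2$ no function satisfies Kakarala's hypothesis, since its component at the sign representation is zero.

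Let $s(n,k)$ be the least number of slices that, together with the mean, are generically complete. Put $s(n,k)=\infty$ if there is no such number.

### 5.1. Two Slices

**Lemma 2** *If $n/2+4\le k\le n-2$, then $s(n,k)\le2$.*

**Proof.** Put $d=2k-n\ge8$ and $j=n-k$. Name the symbols $\mathbb Z_d\sqcup\{l_1,\dots,l_j\}\sqcup\{r_1,\dots,r_j\}$, and name the positions $\mathbb Z_d\sqcup\{1,\dots,j\}$. A tuple is an injection from positions to symbols.

For $a\in\mathbb Z_d$ and $\pi\in\mathbb S_j$, let $L(a,\pi)$ send $i\in\mathbb Z_d$ to $i+a$ and $p\in\{1,\dots,j\}$ to $l_{\pi(p)}$. Define $R(a,\pi)$ in the same way using $r_{\pi(p)}$. We call $L$ or $R$ the side of such a tuple, and $a$ its label. Let $\theta_{a,\pi}$ be the permutation of positions given by $i\mapsto i+a$ and $p\mapsto\pi(p)$.

Two pairs of tuples are equivalent exactly when they have the same pattern of coincidences between entries. For tuples $u,v,w$ of the above form and any $z\in X$, this gives two rules.

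- If $u$ and $v$ are on opposite sides, then $(w,z)\sim(u,v)$ exactly when $z$ is on the side opposite to $w$ and the two pairs have the same difference of labels. The permutation realizing the equivalence is unique, since such a pair uses every symbol.
- If $v=u\circ\theta_{a,\pi}$, then $(w,z)\sim(u,v)$ exactly when $z=w\circ\theta_{a,\pi}$.

Take $S=\{x,x',y\}$, where
$$x=L(0,e),\qquad x'=L(1,e),\qquad y=R(2,e).$$
The ordered pairs in $S$ with opposite sides have the distinct label differences $\pm1,\pm2$. Thus $(x,y)$ is an anchor. By Lemma 1, it remains to verify condition 1 for $\Phi=(p_1,p_2,t_{x,x},t_{x,y})$.

Let $\xi$ lie in the kernel of the Jacobian, and write $A^\pi_a=\xi(L(a,\pi))$ and $B^\pi_a=\xi(R(a,\pi))$. By Lemma 1 and the two rules, the only values of $\xi$ that can be nonzero are
$$A^\pi_0,\ A^\pi_1,\ A^\pi_3,\ A^\pi_4,\ B^\pi_{\pm1},\ B^\pi_{\pm2}\quad(\pi\in\mathbb S_j),\qquad A^e_{-1},\ B^e_3. \tag{7}$$

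The diagonal slice at $L(a,\pi)$ is $j!\sum_{w\in X}f(w)^2f(w\circ\theta_{a,\pi})$. Differentiating it gives
$$A^\pi_a+A^\pi_{a+1}+B^\pi_{a+2}+2\sum_{v\in S:\ v\circ\theta_{a,\pi}\in S}\xi(v)=0. \tag{8}$$
The last sum is empty unless $\pi=e$ and $a\in\{-1,0,1\}$.

Since $d\ge8$, the values $A^\pi_{\pm2}$, $B^\pi_0$, $B^\pi_4$ and $B^\pi_5$ do not occur in (7). The cases $a=2,3,-2$ of (8) therefore give $A^\pi_3=A^\pi_4=A^\pi_{-1}=0$. Then (8), for all $a\notin\{-1,0,1\}$, leaves only
$$A^\pi_0,\quad A^\pi_1,\quad B^\pi_1,\quad B^\pi_2,\quad B^\pi_3.$$

First let $\pi\ne e$. By (7), $B^\pi_3=0$. Consider (5) at $z=R(1,\pi)$. The pair $(y,z)$ is equivalent to no pair in $S\times S$. The pair $(x,z)$ is equivalent only to $(x',y)$, by a permutation that takes $y$ to $R(3,\pi^{-1})$. Hence $B^\pi_1=-B^{\pi^{-1}}_3=0$. The cases $a=1,-1,0$ of (8) now give $A^\pi_1=A^\pi_0=B^\pi_2=0$.

Five values remain, all with $\pi=e$, and we drop the superscript. The cases $a=0,1,-1$ of (8) read
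$$A_0+A_1+B_2=0,\qquad 2A_0+A_1+B_3=0,\qquad A_0+2A_1+B_1=0.$$
The derivative of $p_1$ says that the five values sum to zero, so $B_1+B_3=0$. Adding the last two equations gives $A_0+A_1=0$, and hence $B_2=0$. Finally, (5) at $z=y$ gives
$$0=2B_2+\sum_\pi\bigl(A^\pi_0+B^\pi_{-1}+B^\pi_{-2}\bigr)=A_0.$$
All five values therefore vanish, and Theorem 1 applies. ■

### 5.2. Lower Bounds

**Lemma 3** *If $2\le k\le n-3$, then $s(n,k)\ge2$.*

**Proof.** It suffices to show that each slice $t=t_{x,y}$ has at most $m-2$ distinct entries. Let $O_x$ and $O_y$ be the sets of symbols omitted by $x$ and $y$. Each has size $j=n-k\ge3$.

If they share two symbols, the transposition $\tau$ of these symbols fixes $x$ and $y$. Then $t(z)=t(\tau z)$ for all $z$, which identifies at least two disjoint pairs of entries.

Otherwise only the identity fixes both $x$ and $y$. Choose 3-cycles $\sigma$ in $O_x$ and $\tau$ in $O_y$. Changing variables in (1) gives
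$$t(\sigma y)=t(\sigma^{-1}y),\qquad t(\tau x)=t(\tau^{-1}x),$$
where $\sigma y\ne\sigma^{-1}y$ and $\tau x\neq\tau^{-1}x$. The first two tuples omit $O_y\setminus O_x$, and the last two omit $O_x\setminus O_y$. No tuple omits both sets, since $2(j-1)>j$. So the four tuples are distinct. ■

**Lemma 4** *If $1\le k\le n/2$, then $s(n,k)\ge\frac13\binom nk\big/\binom{2k}k$.*

**Proof.** Given $x$ and $y$, choose a set $W$ of $n-2k$ symbols used by neither. The slice is invariant under permutations of $W$. Thus $t_{x,y}(z)$ depends only on which positions of $z$ hold symbols of $W$, and on the entries in the other positions. The number of distinct entries is at most
$$\sum_{i=0}^k\binom ki\frac{(2k)!}{(k+i)!}\ \le\ \frac{(2k)!}{k!}\Bigl(1+\frac1k\Bigr)^k\ <\ 3\,\frac{(2k)!}{k!}.$$
So $s\ge1$ slices and the mean supply at most $3s\,(2k)!/k!$ polynomials, whereas $n!/(n-k)!$ are required. ■

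For $k\ge n-1$ the action is regular and Theorem 2 applies. Together with the three lemmas, this gives the following.

**Theorem 4** *For $n\ge2$,*
$$\begin{aligned}
s(n,k)&=1 &&\text{if } k\ge n-1,\\
s(n,k)&\le2 &&\text{if } k\ge n/2+4,\ \text{with equality if also } k\le n-3,\\
s(n,k)&\ge\frac13\prod_{i=1}^{n-2k}\frac{2k+i}{k+i} &&\text{if } 1\le k\le n/2.
\end{aligned}$$

Each factor is at least $(i+2)/(i+1)$, so the product is at least $(n-2k+2)/2$. A bounded number of slices therefore forces $k\ge n/2-O(1)$. For $n/3\le k\le n/2$ the product is at least $(3/2)^{n-2k}$, so the lower bound grows exponentially as $k$ falls below the threshold.

## 6. Other Homogeneous Spaces

Some hypothesis on the action is necessary. Kakarala (2009) proposes replacing invertibility by a maximal rank condition on the Fourier matrices. Generic functions satisfy that condition, so it cannot suffice on every finite homogeneous space: a weighted directed graph has $n(n-1)$ parameters and only boundedly many skew spectral components. Our hypotheses concern pairs of points instead.

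The **color** $c(x,y)$ is the orbit of the unordered pair $\{x,y\}$. Given $x$ and a color, at most $2|H|$ points $z$ have $c(x,z)$ equal to that color. A pair of distinct points is **rigid** if only the identity preserves it as a set. Define
$$\eta=\frac1m\max\Bigl(2|H|,\ \max_{z\ne z'}\#\{x: c(x,z)=c(x,z')\}\Bigr).$$
Counting the points that distinguish $z$ from $z'$, and then sampling points at random, goes back to Babai (1981).

**Theorem 5** *Suppose that at least half of the pairs in $X\times X$ are rigid, and that for some integer $\ell\ge2$,*
$$\eta\le10^{-9}\,\ell^{-3}\,|H|^{-1/(\ell-1)}.$$
*Then there are at most $5\ell+1$ slices which, with the mean, are generically complete.*

**Proof.** Draw $b=5\ell$ rigid pairs $(x_i,y_i)$ independently and uniformly, and let $S$ be the set of points drawn. We call the pairs blocks, and their $2b$ coordinates slots. There are at most $2b^2$ pairs of distinct slots. An event concerning one block has at most twice the probability it would have if that block were uniform on $X\times X$.

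Let $E_1$ be the event that some block has the same color as another pair of distinct slots. The other pair omits a slot of the block. Once all the remaining slots are fixed, at most $2|H|$ values of the omitted slot make the colors agree. Hence
$$\Pr(E_1)\le b\cdot2b^2\cdot2\eta<\tfrac12.$$
Outside $E_1$ the $2b$ points are distinct, and by rigidity every block is an anchor of $S$.

Let $E_2$ be the event that some $z\notin S$ has the following property: for every $i$ there are a slot $w_i$ of block $i$ and a pair $P_i$ of distinct slots with
$$c(w_i,z)=c(P_i). \tag{9}$$
If $E_2$ occurs, join each block $i$ to the at most two other blocks that meet $P_i$. Every subgraph of the resulting graph has average degree at most four, so the graph is 5-colorable. It therefore has an independent set $I$ of size $\ell$. For $i\in I$, the pair $P_i$ meets no other block of $I$.

There are at most $2^{5\ell}(4b^2)^\ell=(3200\,\ell^2)^\ell$ choices of $I$ and $(w_i,P_i)_{i\in I}$. Fix one, choose $i_0\in I$, and reveal all blocks outside $I\setminus\{i_0\}$. Equation (9) for $i_0$ leaves at most $2|H|$ candidates for $z$. Discard those equal to a revealed point.

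For each remaining candidate, the other $\ell-1$ equations are independent events. If block $i$ were uniform on $X\times X$, its equation would have probability at most $\eta$, as three cases show.

- If $w_i\notin P_i$, fix the other slot of the block. At most $2|H|$ values of $w_i$ satisfy (9).
- If $P_i$ is block $i$ itself, fix $w_i$. At most $2|H|$ values of the other slot satisfy (9).
- If $P_i=\{w_i,u\}$ with $u$ revealed, then $u\ne z$, and the definition of $\eta$ applies.

Using $6400\,\ell^2\le25600^{\ell-1}$, we obtain
$$\Pr(E_2)\le(3200\,\ell^2)^\ell\cdot2|H|\,(2\eta)^{\ell-1}\le|H|\,\bigl(2\cdot10^8\,\ell^2\eta\bigr)^{\ell-1}<\tfrac12.$$

Fix an outcome outside $E_1\cup E_2$. Let $\Phi$ consist of $p_1$, $p_2$, the diagonal slice and the slices $t_{x_i,y_i}$. Lemma 1 gives condition 2. Since $E_2$ fails, it also shows that any $\xi$ in the kernel of the Jacobian vanishes outside $S$.

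For functions supported on $S$, the anchor property gives $t_{x_1,y_1}(z)=f(x_1)f(y_1)f(z)$. Thus $\xi(x_1)+\xi(y_1)+\xi(z)=0$ for all $z\in S$. So $\xi$ is constant on $S$, and the constant is zero. Theorem 1 completes the proof. ■

Taking $\ell=2+\lfloor\log_2|H|\rfloor$ shows that the bound on $\eta$ can be replaced by $\eta\le c_0/\log^3(2|H|)$, for an absolute constant $c_0>0$.

### 6.1. Affine Groups

The following family shows that this condition is sharp up to the logarithmic factor. Let $X$ be a field of odd order $m$, let $H$ be a multiplicative subgroup of odd order, and let $G$ consist of the maps $x\mapsto ax+u$ with $a\in H$.

Every pair of distinct points is rigid. For $z\neq z'$, the equation $c(x,z)=c(x,z')$ says that $z-x=\pm a(z'-x)$ for some $a\in H$, and each multiplier allows at most one $x$. Hence $\eta=2|H|/m$. For large $m$, Theorem 5 gives the first two rows of Table 1.

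| Size of the stabilizer | Slices that suffice |
|---|---|
| at most $m^{1-\varepsilon}$ | $O(1/\varepsilon)$ |
| at most a small constant times $m/\log^3m$ | $O(\log m)$ |
| at least $m/5$ | not even all of them |

*Table 1.* Generic completeness for affine groups of odd order.

For the last row, the distinct entries of all the slices correspond to orbits of three-element multisets. Here $|G|\ge m^2/5$, so there are at most $\binom m3/|G|\le5m/6$ free orbits of three-element sets. The multisets with a repeated point or a symmetry of order three number $O(m^2)$. Apart from the single orbit of constant multisets, their stabilizers have order at most three, so they form $O(1)$ orbits. Even with the mean, there are fewer than $m$ invariants.

## 7. Computational Considerations

The full skew spectrum on $G$ takes $|G|+1$ Fourier transforms and has $|G|^2$ entries (Kondor, 2007). In Fourier form, the invariants of Theorem 2 are the mean and the matrices
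$$\bigl(\widehat{f^2}\bigr)_\lambda^{\dagger}\,\widehat f_\lambda.$$
They take two transforms and one matrix product per representation, and involve no Clebsch–Gordan coefficients.

For commutative groups this is $O(|G|\log|G|)$ operations. Umans (2019) computes the Fourier transform on any finite group in $O(|G|^{\omega/2+\varepsilon})$ operations, where $\omega$ is the exponent of matrix multiplication. The matrix products fit within the same bound, because the squared dimensions of the representations sum to $|G|$.

Discarding the other slices also preserves stability at a generic function.

**Proposition 1** *Let $\Phi$ be a generically complete list containing $p_1$ and the diagonal slice. For almost every real $f$ there is $c_f>0$ such that, for all real $g$,*
$$\|\Phi(g)-\Phi(f)\|\ge c_f\min\bigl(1,\operatorname{dist}(g,Gf)\bigr).$$

**Proof.** Almost every $f$ is determined by $\Phi$, has $p_1(f)\ne0$, and has an injective Jacobian. The last property gives the inequality in a neighborhood of the orbit $Gf$. If $\Phi(g_i)\to\Phi(f)$, then (2) shows that $p_2(g_i)$ is bounded. So the real functions $g_i$ are bounded, and all their limit points lie in $Gf$. Outside the neighborhood, the left side is therefore bounded away from zero. ■

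## 8. Conclusions

For a generic function on a finite group, the mean and the slice at $\nu=e$ hold all the information in the skew spectrum. On $\mathbb S_n/\mathbb S_{n-k}$, one more slice compensates for the singular Fourier matrices down to $k=n/2+4$.

The proofs give neither the exceptional hypersurface explicitly, nor a bound on $c_f$, nor an efficient inversion algorithm. They also leave open the exact value of $s(n,k)$ for $k=n-2$ and for $k<n/2+4$.
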